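# Divergence of the GPBi-CG method for symmetric positive definite systems with one or several right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper, we show that GPBi-CG and its block version can diverge in exact arithmetic on symmetric positive definite systems with the standard shadow residual, although the underlying BiCG process is then the conjugate gradient method. One right-hand side is enough. For every $g>1$ and $0<\tau\le 1/2$ there is a constant $\kappa$ such that, for all large $n$, some tridiagonal system of order $n$ and condition number at most $\kappa$ has relative residual greater than $g^k$ at every step $1\le k\le(1-\tau)n$. This range is nearly the longest possible, because the method ends within $n$ steps unless it breaks down. The constant $\kappa$ is large and is not computed. The construction extends to any number of right-hand sides, and to a bounded operator on which the growth never ends. Hence the residual bound of Taherian and Toutounian for positive real matrices cannot be improved to a convergence estimate independent of the order. In addition, we prove that GPBi-CG can break down on symmetric positive definite matrices of order six with condition number arbitrarily close to one.

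**Keywords** GPBi-CG · Block GPBi-CG · Divergence · Lower bound · Jacobi matrix · Breakdown

**Mathematics Subject Classification (2010)** 65F10

## 1 Introduction

We study iterative methods for the linear system

$$AX=B, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is nonsingular and $B\in\mathbb R^{n\times s}$ has $s\ge1$ columns. Our main concern is the classical case $s=1$.

Product-type methods multiply the BiCG residual by a stabilizing polynomial chosen by local minimization. BiCGSTAB [15] minimizes over one parameter per step, and Zhang's GPBi-CG [16] over two. Starting from block BiCG (Bl-BiCG) [10], El Guennouni et al. [5] derived block BiCGSTAB, and Taherian and Toutounian [12] derived block GPBi-CG (Bl-GPBiCG). By adapting the technique of Tong and Ye [14], the authors of [12] obtained, for positive real $A$, a bound of the form

$$\|R_k\|_F\le\|\bar M_k\|_F\,\|\bar N_k\|_F\,(1-\gamma^2/\nu_{max})^k\,\|R_0\|_F. \tag{1.2}$$

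Here $\gamma=\lambda_{\min}((A+A^T)/2)$ and $\nu_{max}=\|A\|_2^2$. They concluded that the method converges for such matrices. However, $\bar N_k$ depends on the Bl-BiCG iterates and $\bar M_k$ on the stabilizing polynomials, and neither matrix is estimated in [12].

We ask how far (1.2) can be improved when $A$ is symmetric positive definite (SPD) and the shadow residual equals $R_0$. In this favorable case Bl-BiCG is the block conjugate gradient (CG) method, so any failure is due to the stabilizing polynomial. Theorem 1 shows that, for every $s\ge1$, the residual can grow at any prescribed geometric rate during all but an arbitrarily small fraction of the $n/s$ possible steps. The condition number has a bound that depends on the rate and on the fraction, but not on $n$ or $s$. Theorem 2 shows that breakdown occurs for condition numbers arbitrarily close to one.

Prescribed convergence curves have been constructed for GMRES [7], block GMRES [9] and BiCG [4], using nonsymmetric matrices. The residual norms of CG can be prescribed on SPD tridiagonal matrices [8] (see also [11]), but the classical CG estimate excludes lasting growth when the condition number is bounded. We know of no earlier example of divergence or breakdown of GPBi-CG with one right-hand side in the SPD setting above.

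Our proof treats the normalized iterates as a dynamical system. This viewpoint goes back to Akaike [1] and Forsythe [6]; see [2] for recent results on restarted methods. Crowder and Wolfe [3] used a self-similar orbit in three dimensions to show that CG with a wrong first direction may converge only linearly. In those problems the minimized norm is fixed, whereas in GPBi-CG it changes at every step. We choose a tridiagonal matrix, depending on a small parameter $h$, for which the norms essentially repeat with period four. Four locally optimal steps then multiply the stabilizing polynomial by a factor of order $h^{-1}$, while the CG residual is multiplied by a factor of order at least $h^{1/2}$.

Section 2 reduces the method to a problem about polynomials. Section 3 constructs the growing cycle of four steps. Section 4 transfers the cycle to the actual algorithm and proves the two theorems, and Section 5 concludes.

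All computations are in exact arithmetic. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\otimes$ is the Kronecker product. For a polynomial $\phi$, we write $|\phi|$ for the sum of the moduli of its coefficients. The notation $a\asymp b$ means that $|a/b|$ is bounded above and below by positive constants.

## 2 Jacobi matrices and the block GPBi-CG algorithm

### 2.1 Block GPBi-CG method

We always take $X_0=0$ and $\tilde R_0=R_0=B$. The residuals and directions of Bl-GPBiCG [12, Algorithm 3] are

$$R_k=\mathcal H_k(A)R_k^{Bl\text{-}BiCG},\qquad P_k=\mathcal H_k(A)P_k^{Bl\text{-}BiCG},$$

where $\mathcal H_0=1$, $\eta_0=0$, and

$$\mathcal H_{k+1}(t)=(1+\eta_k-\zeta_kt)\mathcal H_k(t)-\eta_k\mathcal H_{k-1}(t). \tag{2.1}$$

The scalars $\zeta_k,\eta_k$ minimize $\|R_{k+1}\|_F$. The Bl-BiCG coefficients are recovered from

$$(\tilde R_0^TAP_k)\alpha_k=\tilde R_0^TR_k,\qquad(\tilde R_0^TAP_k)\beta_k=-\tilde R_0^TA(R_k-AP_k\alpha_k). \tag{2.2}$$

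A breakdown occurs if $\tilde R_0^TAP_k$ is singular or the minimizer is not unique. For $s=1$ this is Zhang's method.

### 2.2 Jacobi matrices and the stabilizing polynomials

Let $J$ be an SPD tridiagonal matrix of order $m$, indexed from zero, with entries $J_{kk}=d_k$ and $J_{k-1,k}=a_k>0$. We allow $m=\infty$; then $J$ is a bounded operator on $\ell^2$, and all iterates have finite support. Let $e_0,e_1,\dots$ be the coordinate vectors, let $J_k$ be the leading submatrix of order $k$, and put

$$A=J\otimes I_s,\qquad B=e_0\otimes I_s,\qquad\rho_k=\frac{a_1\cdots a_k}{\det J_k}. \tag{2.3}$$

**Proposition 1** *Let $1\le k<m$ and suppose that $\zeta_0,\dots,\zeta_{k-2}\ne0$. Then the first $k$ iterations have no breakdown, $\mathcal H_k$ is the unique minimizer of $\|\mathcal H(J)e_k\|_2$ among the polynomials allowed by* (2.1)*, and*

$$\|R_k\|_F=\rho_k\|\mathcal H_k(J)e_k\|_2\,\|R_0\|_F\ne0. \tag{2.4}$$

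*The matrix $\tilde R_0^TAP_k$ is singular if and only if $\zeta_{k-1}=0$.*

*Proof* Every block in the algorithm is the Kronecker product of its counterpart for $s=1$ with $I_s$, so let $s=1$. The $k$th CG residual is $(-1)^k\rho_ke_k$. The $k$th CG direction $p_k$ is $J$-orthogonal to $e_0,\dots,e_{k-1}$ but not to $e_k$. Thus $\tilde R_0^TAP_k=(\mathcal H_k(J)e_0)^TJp_k$ is nonzero exactly when $\mathcal H_k$ has degree $k$, that is, when $\zeta_0\cdots\zeta_{k-1}\ne0$. In that case (2.2) returns the CG coefficients.

If $\phi$ has exact degree $l\le k$, then entry $k-l$ of $\phi(J)e_k$ is nonzero. So $\|\phi(J)e_k\|_2$ is a norm on the polynomials of degree at most $k$. The search directions $t\mathcal H_{k-1}$ and, for $k\ge2$, $\mathcal H_{k-1}-\mathcal H_{k-2}$ have exact degrees $k$ and $k-1$. The assertions follow by induction. □

The first few polynomials can be prescribed by making the leading part of $J$ nearly diagonal.

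**Proposition 2** *Let $l\in\{2,3\}$ and $m>l+1$. Suppose that the entries of $J$ stay bounded and that $(d_1,\dots,d_l)$ stays in a compact set of tuples of distinct positive numbers. If $a_1,a_2\to0$ and $a_{k+1}/a_k\to0$ for $2\le k\le l$, then, uniformly,*

$$\Big|\mathcal H_k-\prod_{i=1}^k(1-t/d_i)\Big|\to0,\qquad 1\le k\le l.$$

*Proof* For $k=1$ we have $\zeta_0=d_1/\|Je_1\|_2^2=1/d_1+o(1)$. Let $k\ge2$ and $\deg\phi\le k$. Up to errors $o(a_k)|\phi|$, entry $k$ of $\phi(J)e_k$ is $\phi(d_k)$, entry $k-1$ is

$$a_k\frac{\phi(d_k)-\phi(d_{k-1})}{d_k-d_{k-1}},$$

and the other entries are zero.

By induction, the limiting search directions span the space of multiples of $t\prod_{i\le k-2}(1-t/d_i)$ by polynomials of degree at most one. An element of this space is determined by its values at $d_{k-1}$ and $d_k$. This has two consequences. First, $\|\phi(J)e_k\|_2\ge ca_k|\phi|$ on the span of the search directions, with $c>0$. Second, one admissible polynomial $\tilde{\mathcal H}$ vanishes at $d_{k-1}$ and $d_k$, and it has the stated limit. Since $\|\mathcal H_k(J)e_k\|_2\le\|\tilde{\mathcal H}(J)e_k\|_2=o(a_k)$, we obtain $|\mathcal H_k-\tilde{\mathcal H}|\to0$. □

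## 3 A growing cycle of four local minimizations

### 3.1 Construction of the cycle

Let $\sigma=\sqrt{2009/3}$ and, for small $h>0$, define

$$T=\begin{pmatrix}2&1&0&0\\1&2&\sqrt{\sigma h}&0\\0&\sqrt{\sigma h}&(\frac23\sigma+\frac12)h&\frac h2\\0&0&\frac h2&\frac h2\end{pmatrix}. \tag{3.1}$$

The Schur complement of the leading $2\times2$ block has all entries equal to $h/2$. So $T$ is positive semidefinite with the simple eigenvalue $t_0=0$. The other eigenvalues are the roots of $\det(tI-T)/t$. They are analytic in $h$ and have product $3h+O(h^2)$, so

$$t_1=1+O(h),\qquad t_2=3+O(h),\qquad t_3=h+O(h^2).$$

Let $w_{ib}$, $1\le i\le4$, be the square of the $i$th entry of the unit eigenvector for $t_b$. The eigenvector equations give Table 1.

**Table 1** The numbers $2w_{ib}$, up to factors that are analytic in $h$ and equal to $1$ at $h=0$

| | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|
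| $b=1,2$ | $1$ | $1$ | $\sigma h/t_b^2$ | $\sigma h^3/(4t_b^4)$ |
| $b=3$ | $\sigma h/9$ | $4\sigma h/9$ | $1$ | $1$ |

On $\mathbb R^3$ put $\langle u,v\rangle_i=\sum_{b=1}^3w_{ib}u(b)v(b)$ and $\Theta=\mathrm{diag}(t_1,t_2,t_3)$. Given $v_{-1},v_0\in\mathbb R^3$, a *cycle* consists of the four steps

$$v_i=v_{i-1}+\hat\eta_i(v_{i-1}-v_{i-2})-\hat\zeta_i\Theta v_{i-1},\qquad i=1,\dots,4, \tag{3.2}$$

where $\hat\zeta_i,\hat\eta_i$ minimize $\langle v_i,v_i\rangle_i$. A step is *regular* if its two search directions are linearly independent. Each step satisfies

$$\text{(a) }\langle v_i,\Theta v_{i-1}\rangle_i=0,\quad\text{(b) }\langle v_i,v_{i-1}-v_{i-2}\rangle_i=0,\quad\text{(c) }\langle v_i,v_i-v_{i-1}\rangle_i=0. \tag{3.3}$$

Conversely, if the directions are independent and $v_i\ne0$ satisfies (3.3), then the directions span the orthogonal complement of $v_i$. Hence $v_i$ is the result of the step.

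**Lemma 1** *For all small $h>0$ there is a cycle of regular steps with all $\hat\zeta_i\ne0$ and*

$$(v_4,v_3)=G\,(v_0,v_{-1}).$$

*As $h\to0$, we have $hG\to324/31939$ and $\hat\eta_1\hat\eta_2\hat\eta_3\hat\eta_4/G\to25/41$. The derivative at this point of the map $(v_0,v_{-1})\mapsto(v_4,v_3)/v_4(1)$, acting on pairs with $v_0(1)=1$, has no eigenvalue of modulus one.*

*Proof* **Scaling.** With $p,q,x,y,p',q'\in\mathbb R^2$ and barred letters denoting scalars, write

$$\begin{aligned}v_{-1}&=(p,\,h^{1/2}\bar p),&v_1&=(x,\,h^{-1/2}\bar x),&v_3&=h^{-1}(p',\,h^{1/2}\bar p'),\\v_0&=(q,\,h^{5/2}\bar q),&v_2&=(y,\,h^{-1/2}\bar y),&v_4&=h^{-1}(q',\,h^{5/2}\bar q').\end{aligned}$$

Normalize $q=(1,z)^T$, and write $(p',\bar p',q',\bar q')=\Gamma\,(p_+,\bar p_+,q_+,\bar q_+)$ with $q_+=(1,z_+)^T$. The subscript $+$ refers to the next cycle. A cycle is described by the twelve numbers $W=(z,p,\bar p,\bar q,x,\bar x,y,\bar y,\Gamma)$.

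After multiplication by suitable powers of $h$, the twelve equations (3.3) form a system $E(W,W_+,h)=0$ that is analytic at $h=0$. Put $\Lambda=\mathrm{diag}(1,3)$. By Table 1, the system at $h=0$ is

$$\begin{aligned}
&\text{(1a) }x^T\Lambda q=0,&&\text{(1b) }x^T(q-p)=0,\\
&\text{(1c) }x^T(x-q)+\tfrac\sigma9\bar x^2=0,&&\text{(2a) }y^T\Lambda x=0,\\
&\text{(2b) }y^T(x-q)+\tfrac{4\sigma}9\bar x\bar y=0,&&\text{(2c) }y^T(y-x)+\tfrac{4\sigma}9\bar y(\bar y-\bar x)=0,\\
&\text{(3a) }\sigma p'^T\Lambda^{-1}y+\bar p'\bar y=0,&&\text{(3b) }\bar p'(\bar y-\bar x)=0,\\
&\text{(3c) }\sigma p'^T\Lambda^{-2}p'+\bar p'(\bar p'-\bar y)=0,&&\text{(4a) }q'^T\Lambda^{-3}p'=0,\\
&\text{(4b) }\tfrac\sigma4q'^T\Lambda^{-4}p'+\bar q'(\bar p'-\bar y)=0,&&\text{(4c) }\tfrac\sigma4q'^T\Lambda^{-4}(q'-p')-\bar q'\bar p'=0.
\end{aligned}$$

**Solution at $h=0$.** We solve these equations for a sequence of consecutive cycles in which no unknown vanishes. By (3b), $\bar y=\bar x$. By (1a) and (2a), $x=\mu(3z,-1)^T$ and $y=\nu q$, and (2c) gives $\nu(1+z^2)=2\mu z$. Comparing (1c) with (2b), we get

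$$\nu=\frac{3z^2}{1+9z^2+9z^4},\qquad\sigma\bar x^2=\nu^2\,\frac{3(1+z^2)(1+3z^2)^2}{4z^2}.$$

We take $\bar x>0$. Equation (1b) and equation (4a) of the preceding cycle give

$$p=\frac{2z}{3(9+z^2)}\,(z,-27)^T.$$

The sum of (4b) and (4c) determines $\bar q'$, and then (4b) determines $\bar p'$:

$$\bar q'\bar y=\frac\sigma4q'^T\Lambda^{-4}q',\qquad\frac{\bar y-\bar p'}{\bar p'}=\frac{36z_+^2}{(27+z_+^2)^2}.$$

Now (3a) determines $\Gamma$, and the remaining equation (3c) becomes

$$\frac{(1+z^2)(1+3z^2)^2(81+z_+^2)(27+z_+^2)^2}{48\,z^2z_+^2(9z-z_+)^2}=\sigma^2. \tag{3.4}$$

By the choice of $\sigma$, this holds for $z=z_+=1$. We obtain a solution with $W=W_+$, for which

$$q=\binom11,\quad p=\frac1{15}\binom1{-27},\quad x=\frac3{19}\binom3{-1},\quad y=\frac3{19}\binom11, \tag{3.5}$$

$$\sigma\bar x^2=\frac{216}{361},\qquad\bar y=\bar x,\qquad\bar p'=\Gamma\bar p=\frac{196}{205}\bar x,\qquad\Gamma=\frac{324}{19\cdot41^2},\qquad\bar q>0. \tag{3.6}$$

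**Continuation to $h>0$.** At this solution, the elimination divides only by nonzero quantities and takes the square root only of a positive quantity. It therefore applies to the linearized equations too. The logarithmic derivatives of the left side of (3.4) at $z=z_+=1$ give

$$\frac14\,\dot z+\Big(\frac74-\frac17-\frac1{41}\Big)\dot z_+=0. \tag{3.7}$$

Let $E_1,E_2$ be the Jacobians of $E$ with respect to $W,W_+$. If $(E_1+\lambda E_2)\dot W=0$ and $|\lambda|=1$, then the sequence $\lambda^j\dot W$, $j\in\mathbb Z$, solves the linearized equations. By (3.7), $\dot z=0$. Every other unknown is a function of the values of $z$ in the same and adjacent cycles, so $\dot W=0$. Thus $E_1+\lambda E_2$ is nonsingular on the unit circle.

Taking $\lambda=1$, the implicit function theorem gives a solution of $E(W,W,h)=0$ for small $h$ that tends to (3.5)–(3.6). By compactness, $E_1+\lambda E_2$ stays nonsingular on the unit circle. Put $G=\Gamma/h$.

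**The parameters.** By (3.5)–(3.6), the two search directions have a nonzero minor for small $h$: use coordinates $1,3$ for step 1, and coordinates $1,2$ for the other steps. So the solution is a cycle of regular steps. Solving (3.2) in these coordinates gives

$$\begin{aligned}\hat\zeta_1&\sim-\tfrac{41}{42}G,&\hat\zeta_2&\to\tfrac23,&\hat\zeta_3&\sim\tfrac{247}{90}G,&\hat\zeta_4&\to\tfrac{70}9,\\\hat\eta_1&\sim-\tfrac{205}{196}G,&\hat\eta_2&\to0,&\hat\eta_3&\sim-\tfrac{19}{12}G,&\hat\eta_4&\to\tfrac{196}9.\end{aligned} \tag{3.8}$$

The third coordinates of steps 2 and 3 combine to

$$\bar p'-\bar y=\hat\eta_2\hat\eta_3(\bar x-h^3\bar q)-t_3\hat\zeta_2\hat\eta_3\bar x-t_3\hat\zeta_3\bar y.$$

Hence

$$\hat\eta_2\hat\eta_3\to-\frac9{205}+\frac{324}{31939}\Big(\frac{247}{90}-\frac{19}{18}\Big)=-\frac{45}{1681},$$

and (3.8) gives the limit $25/41$.

Finally, all nearby pairs of consecutive cycles satisfy $E=0$. Differentiating this identity shows that an eigenvector of the normalized cycle map with eigenvalue $\lambda$ yields a nonzero null vector of $E_1+\lambda E_2$. So $|\lambda|\ne1$. □

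### 3.2 Extension of the cycle to Gram matrices

In Section 4 each eigenvalue $t_b$ will spread into a narrow band. We therefore replace a pair of values at $t_b$ by a $2\times2$ Gram matrix, and we also include $t_0=0$.

A *state* is a quadruple $S=(S_0,S_1,S_2,S_3)$ of symmetric $2\times2$ matrices. Put

$$M(t)=\begin{pmatrix}1+\eta-\zeta t&-\eta\\1&0\end{pmatrix},\qquad Q_i(S;\zeta,\eta)=\sum_{b=0}^3w_{ib}\big(M(t_b)S_bM(t_b)^T\big)_{11}.$$

Step $i$ is defined when the quadratic $Q_i(S;\cdot,\cdot)$ has a positive definite Hessian. It takes the minimizing $\zeta,\eta$ and replaces each $S_b$ by $M(t_b)S_bM(t_b)^T$. Let $F$ be the composition of the four steps. It is smooth and positively homogeneous of degree one. Put

$$\ell(S)=(S_1)_{11},\qquad f(S)=F(S)/\ell(F(S)).$$

A pair $(v_0,v_{-1})$ defines the state with $S_0=0$ and $S_b=u_bu_b^T$, where $u_b=(v_0(b),v_{-1}(b))^T$ for $b\ge1$. On such states the steps agree with (3.2). Let $S^*$ be the state of the pair in Lemma 1, so that $F(S^*)=G^2S^*$. Let $\mathcal M$ be the five-dimensional manifold of states of this kind near $S^*$ with $\ell=1$.

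**Lemma 2** *For small $h$, the derivative $Df(S^*)$ on the hyperplane $\ell=1$ has no eigenvalue of modulus one. Its invariant subspace $E^u$ for the eigenvalues of modulus greater than one is tangent to $\mathcal M$.*

*Proof* The manifold $\mathcal M$ is locally invariant, and Lemma 1 treats its tangent space. It is defined by $S_0=0$ and $\det S_b=0$ for $b\ge1$, and these six equations have independent differentials.

Put $\Delta=\hat\eta_1\hat\eta_2\hat\eta_3\hat\eta_4$. We have $\det M(t)=\eta$, and $M(0)$ fixes $\mathbf 1=(1,1)^T$. So the product of the four matrices $M(0)$ has eigenvalues $1$ and $\Delta$. To first order, $f$ therefore acts on $S_0$ with eigenvalues $G^{-2}$, $\Delta G^{-2}$, $\Delta^2G^{-2}$, and it multiplies each $\det S_b$, $b\ge1$, by $\Delta^2G^{-4}$. By Lemma 1, these numbers have modulus less than one. □

Next, we show that the cycle can be entered from the polynomials of Proposition 2. For $d=(d_1,d_2,d_3)$ put $Z(t)=(1-t/d_1)(1-t/d_2)$, and let $\Sigma(d)$ be the state of the pair

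$$v_0(b)=(1-t_b/d_3)Z(t_b),\qquad v_{-1}(b)=Z(t_b).$$

**Lemma 3** *For small $h$ there is $d^*$, with distinct entries in $(0,4)$, such that the four steps from $\Sigma(d^*)$ are defined and have $\zeta\ne0$. The map $\psi(d)=f(\Sigma(d))$ satisfies $\psi(d^*)=S^*$, and the range of $D\psi(d^*)$ contains $E^u$.*

*Proof* For a pair $(v_0,v_{-1})$ put

$$\omega_b=\frac{v_{-1}(b)-v_0(b)}{t_bv_0(b)},\qquad\chi=\frac{\omega_2-\omega_1}{\omega_3-\omega_1}.$$

The first step can be written as

$$\frac{1-v_1(b)/v_0(b)}{t_b}=\zeta+\eta\,\omega_b. \tag{3.9}$$

Thus its search plane, and hence $v_1$, depend only on $v_0$ and $\chi$. The value of $f$ depends only on $\chi$ and on the ratios of the numbers $|v_0(b)|$.

At $S^*$, the left side of (3.9) tends to $10/19$ for $b=1$ and to $22/57$ for $b=2$. Since $\hat\eta_1\asymp h^{-1}$, we have $\omega_2-\omega_1\asymp h$. Also $\omega_1=O(1)$ and $\omega_3\asymp h^{-3}$, so $\chi\asymp h^4$. On the other hand, for $\Sigma(d)$ we have

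$$\omega_b=\frac1{d_3-t_b},\qquad\chi=\frac{(t_2-t_1)(d_3-t_3)}{(t_3-t_1)(d_3-t_2)}.$$

Matching the two values of $\chi$ determines $d_3$, with $d_3-t_3\asymp h^4$. In particular, $d_3>0$.

With $v_0$ taken from $S^*$, consider the quadratic whose values at $t_3<t_1<t_2$ have moduli $|v_0(b)/(d_3-t_b)|$ and signs $+,-,+$. It has simple roots $d_1\in(t_3,t_1)$ and $d_2\in(t_1,t_2)$. Its value at $t_3$ has order $h^{-3/2}$ and the other two values are bounded, so $d_1\to1$ and $d_2\to3$. This defines $d^*$, and the ratios of the $|v_0(b)|$ are matched as well. Hence $\psi(d^*)=S^*$. Equations (3.9) for $b=1,2$ show that the first step from $\Sigma(d^*)$ has $\zeta\to6/19$. The other three steps are those of Lemma 1.

For fixed $h$, the same construction gives a smooth map $S\mapsto d(S)$ on $\mathcal M$ near $S^*$, with $f(S)=\psi(d(S))$. By Lemma 2, the range of $D\psi(d^*)$ contains $Df(S^*)E^u=E^u$. □

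## 4 Divergence analysis of Bl-GPBiCG

The algorithm will follow $f$ only up to small errors. The next lemma, a form of the classical Lyapunov–Perron argument, absorbs all these errors in the choice of $d$.

**Lemma 4** *Let $V$ be a small compact neighborhood of $d^*$, and $U$ a small compact neighborhood of $S^*$ in $\{\ell=1\}$. There is $\epsilon_0>0$ with the following property for all $1\le N\le\infty$. Suppose that $\xi_1:V\to\{\ell=1\}$ is continuous and $\|\xi_1-\psi\|\le\epsilon_0$. Suppose also that, for $1\le j<N$, the map $\xi_{j+1}$ into $\{\ell=1\}$ is defined and continuous on the set where $\xi_1,\dots,\xi_j\in U$, and that $\|\xi_{j+1}-f(\xi_j)\|\le\epsilon_0$ there. Then some $d\in V$ has $\xi_j(d)\in U$ for all $j\le N$.*

*Proof* Take $S^*$ as the origin, and split $L=Df(S^*)$ into its stable and unstable parts $L_s,L_u$. Choose norms on the two subspaces with $\|L_s\|,\|L_u^{-1}\|\le\lambda<1$, and use their maximum. By Lemma 3, we can restrict $d$ to an affine subspace through $d^*$, identified with $E^u$, on which $\psi(d)=d+o(\|d\|)$.

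Choose $r>0$ so small that the ball of radius $r$ lies in $U$, the ball $K$ of radius $r$ in $E^u$ lies in $V$, and on these balls

$$\|f(\xi)-L\xi\|\le\epsilon_0,\qquad\|\psi(d)-d\|\le\epsilon_0,\qquad\text{where }\epsilon_0=(1-\lambda)r/2.$$

Put $g_0(d)=\xi_1(d)-d$. For $1\le j<N$, put $g_j=\xi_{j+1}-L\xi_j$ on the closed subset of $K$ where $\|\xi_1\|,\dots,\|\xi_j\|\le r$. These maps are bounded by $(1-\lambda)r$. Extend them continuously to $K$ with the same bound, and put $g_j=0$ for $j\ge N$. By Brouwer's theorem, some $d\in K$ satisfies

$$d=-\sum_{i\ge0}L_u^{-i}g_i^u(d).$$

For this $d$, induction on $j$ gives

$$\xi_j^u=-\sum_{i\ge j}L_u^{\,j-1-i}g_i^u,\qquad\xi_j^s=\sum_{i<j}L_s^{\,j-1-i}g_i^s,\qquad\|\xi_j\|\le r.\qquad\square$$

We now define the matrices. Given $g>1$ and $0<\tau\le1/2$, fix $h$ so small that Lemmas 1–3 hold, $\sigma h<1$, and

$$G\sqrt h\ge6g^4,\qquad\frac{h\sqrt{\sigma h}}{4t_1t_2t_3}>\frac{\sqrt h}3. \tag{4.1}$$

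This is possible because $G\asymp h^{-1}$, $t_1t_2t_3\sim3h$ and $\sigma>16$.

Choose $U$ and $V$ so small that the four steps are defined from every state in $U\cup\Sigma(V)$, with $\zeta\ne0$, positive minimum values, and $\ell>0$ at the start and at the end. We also require that $\ell(F(S))\ge G^2/2$ on $U$, and that each $d\in V$ has distinct entries in $(0,4)$.

For $d\in V$ and small $\varepsilon>0$, put $\delta=\varepsilon^3$ and

$$T_0=\begin{pmatrix}\varepsilon^{15}&\varepsilon^8&0&0\\\varepsilon^8&d_1&\varepsilon&0\\0&\varepsilon&d_2&\varepsilon^2\\0&0&\varepsilon^2&d_3\end{pmatrix}.$$

Consider the infinite tridiagonal matrix with diagonal blocks

$$T_0,\quad T+2\delta I,\quad T+2\delta I,\quad\dots \tag{4.2}$$

and connecting entries $a_4=a_8=\dots=\delta$. Let $J$ be its leading section of order $m$, where $8/\tau\le m\le\infty$.

To bound $J$ below, use $2\varepsilon^8|x_0x_1|\le\frac12\varepsilon^{15}x_0^2+2\varepsilon x_1^2$, together with $2a_k|x_{k-1}x_k|\le a_k(x_{k-1}^2+x_k^2)$ for $k=2,3,4,8,12,\dots$. To bound it above, use the row sums. For small $\varepsilon$ this gives

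$$\tfrac12\varepsilon^{15}I\preceq J\preceq5I. \tag{4.3}$$

Let $\hat J$ be the two-sided periodic matrix with blocks $T+2\delta I$ and connecting entries $\delta$. It agrees with $J$ on the indices $4\le k<m$. Let $T(\theta)$ be obtained from $T+2\delta I$ by placing $\delta e^{\mathrm i\theta}$ and $\delta e^{-\mathrm i\theta}$ in positions $(1,4)$ and $(4,1)$. Since $T$ has simple eigenvalues, the eigenvalues of $T(\theta)$ and the squared moduli of its unit eigenvector entries satisfy

$$t_b(\theta)=t_b+O(\delta),\qquad w_{ib}(\theta)=w_{ib}+O(\delta). \tag{4.4}$$

Fourier transformation in the block index, that is, the Floquet decomposition [13], gives

$$e_k^T\phi(\hat J)e_k=\frac1{2\pi}\int_0^{2\pi}\sum_{b=0}^3w_{ib}(\theta)\,\phi(t_b(\theta))\,d\theta,\qquad k=4j+i-1, \tag{4.5}$$

for every polynomial $\phi$.

Let $\mathcal H_k$ be the polynomials produced by the algorithm for (2.3), and put $\mathbf u_k=(\mathcal H_k,\mathcal H_{k-1})^T$. Define the states $S^{(k)}$ by

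$$S_b^{(k)}=\frac1{2\pi}\int_0^{2\pi}\mathbf u_k(t_b(\theta))\,\mathbf u_k(t_b(\theta))^T\,d\theta-\begin{cases}\mathbf 1\mathbf 1^T,&b=0,\\0,&b\ge1,\end{cases}$$

and put

$$\xi_j=S^{(4j+3)}/\ell(S^{(4j+3)}),\qquad N=\lfloor(1-\tau)m/4\rfloor.$$

Below, $c$ and $C$ denote positive constants independent of $\varepsilon,d,m,j$. The terms $o(1)$ tend to zero with $\varepsilon$, uniformly in $d,m,j$.

**Lemma 5** *Let $\varepsilon$ be small and $1\le j\le N$. On the set of $d\in V$ where $\xi_1,\dots,\xi_{j-1}\in U$, the parameters $\zeta_0,\dots,\zeta_{4j+2}$ are nonzero, $\xi_j$ is defined and continuous, and*

$$\xi_j=\begin{cases}\psi(d)+o(1),&j=1,\\f(\xi_{j-1})+o(1),&j\ge2.\end{cases}$$

*Moreover, $\|\mathcal H_k(J)e_k\|_2\ge c\,(G/2)^j$ for $4j\le k\le4j+3$.*

*Proof* Proposition 2 gives $S^{(3)}=\Sigma(d)+o(1)$. It also shows that the parameters of the first three iterations are bounded and that $\zeta_0,\zeta_1,\zeta_2\ne0$. Let $C_0-1$ bound these parameters and those of the four steps from $U\cup\Sigma(V)$. We use induction, with the additional assertions that all parameters are bounded by $C_0$ and that

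$$\ell(S^{(4j-1)})\ge c_0(G/2)^{2j}. \tag{4.6}$$

Here $c_0>0$ is chosen so that $\ell(\Sigma(d))$ and $\ell(F(\Sigma(d)))$ exceed $2c_0(G/2)^4$ on $V$.

Let $k=4j+i-1$ with $1\le i\le4$. Expand $e_k^TJ^le_k$ and $e_k^T\hat J^le_k$, for $l\le2k$, as sums over closed paths of indices. The sums differ only in paths that reach index $3$ or index $m$. A path of the first kind contains at least $2j$ factors $\delta$. A path of the second kind contains at least

$$2(\lfloor m/4\rfloor-j)\ge\tau m/2-2\ge\tau m/4\ge\tau j$$

such factors. There are at most $3^l$ paths, and all entries are at most $5$. Hence, for $\deg\phi\le2k$,

$$|e_k^T\phi(J)e_k-e_k^T\phi(\hat J)e_k|\le2\cdot15^{2k}\,\delta^{\tau j}\,|\phi|. \tag{4.7}$$

The bound on the earlier parameters gives $|\mathcal H_{k-1}|,|\mathcal H_{k-2}|\le C^k$. For a product $\phi$ of two of the polynomials $\mathcal H_{k-1}$, $t\mathcal H_{k-1}$, $\mathcal H_{k-2}$, the right side of (4.7) is therefore at most $(C\delta^\tau)^j=o(1)$.

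By (4.4), (4.5), (4.7) and $M(0)\mathbf 1=\mathbf 1$, the function minimized by the algorithm is

$$\big\|[(1+\eta-\zeta t)\mathcal H_{k-1}-\eta\mathcal H_{k-2}](J)e_k\big\|_2^2=w_{i0}+Q_i(S^{(k-1)};\zeta,\eta)+\mathcal E(\zeta,\eta), \tag{4.8}$$

where $\mathcal E$ is a quadratic polynomial with coefficients $o(1)(1+\|S^{(k-1)}\|)$. Furthermore, $\mathbf u_k=M(t)\mathbf u_{k-1}$. For bounded $\zeta,\eta$, (4.4) then gives

$$S_b^{(k)}=M(t_b)S_b^{(k-1)}M(t_b)^T+O(\delta)(1+\|S^{(k-1)}\|). \tag{4.9}$$

Divide (4.8) and (4.9) by $\ell(S^{(4j-1)})$, which is bounded below by (4.6). The constant $w_{i0}\ge0$ does not affect the minimizer. By compactness, the Hessians along the four exact steps from $U\cup\Sigma(V)$ are uniformly positive definite. So, successively for $i=1,\dots,4$, the actual parameters and the scaled states differ from those of the exact steps by $o(1)$.

It follows that the parameters are bounded by $C_0$, that $\zeta\ne0$, and that $\xi_j$ is as stated. The minimum in (4.8) is at least $c\,\ell(S^{(4j-1)})$, which gives the lower bound. Inequality (4.6) for $j+1$ follows from the choice of $c_0$ if $j=1$, and from $\ell(F)\ge G^2/2$ on $U$ if $j\ge2$. Continuity holds because all the least squares problems are nonsingular. □

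These lemmas lead to the main result.

**Theorem 1** *Let $g>1$ and $0<\tau\le1/2$. There is $\kappa=\kappa(g,\tau)$ with the following property. For every $m\ge8/\tau$, including $m=\infty$, there is an SPD tridiagonal matrix $J$ of order $m$ and condition number at most $\kappa$ such that, for every $s\ge1$, Bl-GPBiCG applied to $A=J\otimes I_s$ and $B=e_0\otimes I_s$, with $X_0=0$ and $\tilde R_0=R_0$, satisfies*

$$\|R_k\|_F>g^k\|R_0\|_F,\qquad1\le k\le(1-\tau)m. \tag{4.10}$$

*No breakdown occurs in these iterations.*

*Proof* Take $J$ from (4.2). For small $\varepsilon$, Lemma 5 verifies the hypotheses of Lemma 4. So there is $d\in V$ with $\xi_j\in U$ for all $j\le N$. By Lemma 5 and Proposition 1, there is no breakdown. It remains to estimate (2.4).

For $k\le3$, entry $2k$ of $\mathcal H_k(J)e_k$ is the leading coefficient of $\mathcal H_k$ times $a_{k+1}\cdots a_{2k}$. Also $\det J_k\le C\varepsilon^{15}$. By Proposition 2,

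$$\|R_k\|_F/\|R_0\|_F\ge c\,\varepsilon^{-15}a_1\cdots a_{2k}\ge c\,\varepsilon^{-1}.$$

Now let $4j\le k\le4j+3$ with $1\le j\le N$. Fischer's inequality states that the determinant of an SPD matrix is at most the product of the determinants of its diagonal blocks. Thus

$$\det J_k\le C\varepsilon^{15}\det(T+2\delta I)^{j-1},\qquad a_1\cdots a_k\ge c\,\varepsilon^{14}\big(\tfrac12\delta h\sqrt{\sigma h}\big)^{j-1}.$$

Because $T$ is singular, $\det(T+2\delta I)=2\delta\,t_1t_2t_3(1+o(1))$. The powers of $\delta$ cancel, and (4.1) gives $\rho_k\ge c\,\varepsilon^{-1}(\sqrt h/3)^j$. With Lemma 5 we obtain

$$\|R_k\|_F/\|R_0\|_F\ge c\,\varepsilon^{-1}(G\sqrt h/6)^j\ge c\,\varepsilon^{-1}g^{k-3}.$$

Fix a sufficiently small $\varepsilon<c/g^3$, independently of $m$. Then (4.10) holds, and by (4.3) we may take $\kappa=10\varepsilon^{-15}$. □

For finite $m$, the $m$th CG residual vanishes, so $R_m=0$ unless the method breaks down. The factor $1-\tau$ in (4.10) therefore cannot be replaced by $1$. By contrast, CG reaches any fixed relative tolerance on the same systems in a number of steps independent of $m$.

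For fixed finite $m$, the inequalities (4.10) persist under small perturbations of $A$, $B$ and $\tilde R_0$. So they also hold for some nonsymmetric positive real matrices without Kronecker structure.

The following consequence identifies the factor in (1.2) that cannot be controlled.

**Corollary 1** *For the finite systems of Theorem 1 and $1\le k\le(1-\tau)m$, every number $C_k$ with $\|R_k\|_F\le C_k\|R_k^{Bl\text{-}BiCG}\|_F$ satisfies $C_k>g^k/\sqrt\kappa$. In particular, $\|\bar M_k\|_F>g^k/\sqrt\kappa$.*

*Proof* CG does not increase the energy norm of the error, so $\|R_k^{Bl\text{-}BiCG}\|_F\le\sqrt\kappa\,\|R_0\|_F$. This proves the first assertion. Theorem 1 of [12], with the constant polynomial $I_s$, allows $C_k=\|\bar M_k\|_F$ when the $\zeta_j$ are nonzero and the blocks $\mathcal H_j(A)R_k^{Bl\text{-}BiCG}$, $0\le j\le k$, together have full column rank. These conditions follow from Lemma 5 and the proof of Proposition 1. □

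### 4.1 Breakdown for well-conditioned matrices

On an SPD system the stabilizing parameter of BiCGSTAB is always positive. The analysis in [12] assumes that the corresponding parameters $\zeta_k$ of GPBi-CG are nonzero. No bound $\kappa>1$ on the condition number ensures this.

**Theorem 2** *For every $\kappa>1$ there is an SPD tridiagonal matrix $J$ of order six and condition number less than $\kappa$ such that, for every $s\ge1$, Bl-GPBiCG applied to* (2.3)*, with $X_0=0$ and $\tilde R_0=R_0$, completes four iterations and then breaks down with $R_4\ne0$.*

*Proof* Choose $0<\omega<1/4$ with $(1+2\omega)/(1-\omega)<\kappa$, and put $u=1-\omega$, $v=1+\omega$. For $d\in(u,1)$, let $J$ have diagonal $(1,d,1+2\omega,1,1,1)$ and off-diagonal $(\varepsilon,\varepsilon,\varepsilon^2,\omega/\sqrt2,\omega/\sqrt2)$. For small $\varepsilon$ it is SPD with condition number less than $\kappa$. We compute the limits of the polynomials as $\varepsilon\to0$.

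By Proposition 2, $\mathcal H_1\to Z=1-t/d$ and $\mathcal H_2\to Z\,(1-t/(1+2\omega))$. The trailing block of order three has eigenvalues $u,1,v$. The limiting spectral weights at these points are $(\frac14,\frac12,\frac14)$ for $e_3$ and $(\frac12,0,\frac12)$ for $e_4$.

Thus $\mathcal H_3\to Z\phi$, where $\phi$ minimizes the first weighted norm of $Z\phi$ among polynomials of degree at most two with $\phi(0)=1$. By Lagrange interpolation, the constraint is

$$v\,\phi(u)-2uv\,\phi(1)+u\,\phi(v)=2\omega^2.$$

The Lagrange multiplier conditions show that all three terms on the left are positive, and that

$$uZ(u)^2\phi(u)=vZ(v)^2\phi(v). \tag{4.11}$$

So $\phi$ changes sign twice and has degree two, and $0<\phi(u)<2\omega^2/v$. In particular, $\zeta_0,\zeta_1,\zeta_2$ have nonzero limits.

Put $q(t)=(1-t/(1+2\omega))/\phi(t)$. The limiting problem for $\mathcal H_4$ is solved by making it vanish at $u$ and $v$, that is, by

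$$\zeta t+\eta\,(q(t)-1)=1,\qquad t=u,v, \tag{4.12}$$

provided this system is nonsingular. By (4.11), $q(u)-q(v)$ has the sign of $3u(d-u)^2-v(d-v)^2$. This function of $d$ increases on $(u,1)$ and changes sign at a point $\hat d$.

At $d=\hat d$, the determinant of (4.12) is $(u-v)(q(u)-1)$. It is nonzero, because

$$q(u)>\frac{3v}{2\omega(1+2\omega)}>1.$$

By Cramer's rule, $\zeta$ is $q(v)-q(u)$ divided by the determinant, so it changes sign at $\hat d$. On a small closed interval around $\hat d$, the actual parameter $\zeta_3$ is continuous in $d$ and converges uniformly to $\zeta$. For small $\varepsilon>0$ it therefore vanishes at some $d$. Proposition 1 completes the proof. □

## 5 Conclusion

We have shown that the local minimization in GPBi-CG can turn a convergent CG process into a geometrically divergent iteration, even with one right-hand side. Once the bound on the condition number is large enough, no convergence estimate independent of the order holds for all SPD systems, and hence none holds for all positive real systems. The factor $\|\bar M_k\|_F$ in (1.2) can grow exponentially. Breakdown is possible for condition numbers arbitrarily close to one.

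These are worst-case results in exact arithmetic. The three entries $d_1,d_2,d_3$ come from a fixed point argument, and we do not claim that the behavior is typical. Our proof does not give an explicit value of $\kappa(g,\tau)$. It also leaves open whether GPBi-CG with one right-hand side can diverge on SPD systems with condition number close to one.
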